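\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\pw}{\mathsf{e}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gr}{\operatorname{gr}}

\title{An Intersection Theorem for Concept Extraction\\ under Unknown, Concept-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

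\begin{abstract}
The intersection theorem of Squires and Ravikumar certifies that extracted concepts are unique, provided that all candidate models share one measure-separating base kernel. We prove the theorem, and its converse, for large classes that have no such kernel. The features are $Z=g(C)+\Sigma^{1/2}\varepsilon\in\R^p$, where the law of $\varepsilon$ given $C=c$ is rotation invariant, unknown, and an arbitrary measurable function of $c$. The noise needs neither a density nor any moments. Suppose that $g(C)$ has an exponential moment and lies in a set of dimension $d$. Then $p\ge 2d+1$ features suffice for piecewise affine decoders, $p\ge 2d+2$ suffice for semialgebraic decoders, and the conclusion fails for $p=2d$. When $p\ge 6d+6$, the matrix $\Sigma$ may be unknown as well, under a condition on the tangent spaces of the true signal. In particular, for fixed $\Sigma$, dictionary learning with $s$-sparse codes is identifiable under such noise exactly when $p\ge 2s+1$, one dimension more than the spark condition already requires.
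\end{abstract}

\section{INTRODUCTION}

Sparse autoencoders and related methods explain a vector of neural features by a latent concept. Before interpreting or editing that concept, one would like to know that a second model with the same fit would have found the same one. Squires and Ravikumar (2026) give a general test. They describe a model by a concept distribution and a mixing kernel, and consider the transformations of the concept space that are compatible with the assumptions on each. Their \emph{intersection theorem} says that the model is identifiable if every transformation compatible with both is harmless.

The test rests on \emph{Blackwell reducibility}: all mixing kernels must factor through one base kernel whose effect on distributions can be undone. In their examples with continuous concepts, this means that the noise law is known. The earlier theorem of Xi and Bloem-Reddy (2023) also fixes the noise, and the conditional extension by Yi et al.\ (2026) keeps the shared kernel. In concept extraction, however, the noise is whatever the concepts fail to explain. Its law is not known, and its size and tails may change from one concept to the next.

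Some results outside this framework allow unknown noise. Gassiat et al.\ (2022) remove noise that is independent of the signal and has two independent blocks, when the signal has lighter than Gaussian tails and suitably dependent blocks; see also H\"alv\"a et al.\ (2021) and Capitao-Miniconi et al.\ (2023). Li et al.\ (2026) let the noise depend on the latent variables, under a perturbed form of conditional independence among the observations. Holzmann et al.\ (2006) treat finite elliptical mixtures under conditions on the generators. Closest to our setting, Chakraborty and Nguyen (2026) identify mixtures of measures on affine subspaces, where each component is convolved with one member of a known parametric family.

We make a symmetry assumption on the noise and no assumption of independence or parametric form. The radial law may vary from point to point, so the feature distribution need not be a convolution or a finite mixture of convolutions. Our hypotheses are not nested with those of the preceding paragraph. Our intersection theorem does contain that of Squires and Ravikumar as a special case.

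\paragraph{Contributions}
\begin{enumerate}
\item We prove an intersection theorem, as an equivalence, for elliptical noise with an unknown, concept-dependent radial law (Theorem~\ref{thm:intersection}). The decoder may be nonlinear and unbounded. In high enough dimension, the shape matrix of the noise may also be unknown.
\item The main tool is a Fourier uniqueness theorem for measures on unbounded sets of low dimension (Theorem~\ref{thm:fourier}), which to our knowledge is new.
\item We show that the threshold $p\ge2d+1$ is optimal, that stretched exponential moments do not suffice, and that our kernel classes are not Blackwell reducible (Section~\ref{sec:failure}).
\item We extend the identifiability of dictionary learning, independent component analysis and piecewise affine generative models to this noise (Section~\ref{sec:applications}).
\end{enumerate}

\section{NOTATION}

\paragraph{Distributions and Kernels}
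All spaces are Polish with their Borel $\sigma$-algebras. We write $g_\sharp Q$ for the image of $Q$ under a map $g$, and $KQ$ for its image under a Markov kernel $K$. The kernel $c\mapsto\delta_{g(c)}$ is $E_g$. The notation $K\sim_QK'$ means that $K(\cdot\mid c)=K'(\cdot\mid c)$ for $Q$-a.e.\ $c$, and $Q\sim\mu$ means that the two measures have the same null sets.

\paragraph{Fourier Transforms}
We put $\xi\cdot x=\sum_i\xi_ix_i$, also for complex vectors, and $\pw_\xi(x)=e^{i\xi\cdot x}$. A complex measure $\nu$ on $\R^p$ has Fourier transform $\hat\nu(\xi)=\int\pw_\xi\,d\nu$. It has an \emph{exponential moment} if $\int e^{b|x|}\,d|\nu|<\infty$ for some $b>0$. In that case $\hat\nu$ is real analytic. Hence $\nu=0$ if $\hat\nu$ vanishes on a nonempty open set, or if $\nu$ annihilates all polynomials.

\paragraph{Semialgebraic Sets}
A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Let $S$ be semialgebraic of dimension at most $d$, and let $\pi$ be linear. We use the following facts (Bochnak et al., 1998, Sections 2.8 and 9.3). The Zariski closure of $S$ and the semialgebraic set $\pi(S)$ have dimension at most $d$. The points $y$ for which $S\cap\pi^{-1}(y)$ is infinite form a semialgebraic set of dimension less than $d$, which is null for the Hausdorff measure $\mathcal H^d$.

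\section{ELLIPTICAL LATENT CONCEPT GENERATIVE MODELS}

\subsection{Basic Definitions}

This subsection recalls the framework of Squires and Ravikumar (2026). A \emph{model} is a pair $\M=(Q,K)$, with $Q$ a distribution on a concept space $\cC$ and $K$ a kernel from $\cC$ to a feature space. Its feature distribution is $P^\M=KQ$. Its \emph{concept extractor} $H^\M$ is the posterior kernel of the concept given the features. Two models are \emph{feature equivalent} if their feature distributions agree.

We say that a measurable map $\tau\colon\cC\to\cC$ \emph{links} $\M$ to $\M'=(Q',K')$ if
\[
Q'=\tau_\sharp Q\qquad\text{and}\qquad K\sim_QK'E_\tau .
\]
This is Blackwell coarsening under $E_\tau$. Linked models are feature equivalent. If $\tau$ is bijective, then $\tau^{-1}$ links $\M'$ to $\M$, so the models are Blackwell equivalent. For a group $G$ of measurable bijections of $\cC$, write $\M\sim_G\M'$ if some element of $G$ links $\M$ to $\M'$. A model $\M$ is \emph{identifiable up to $\sim_G$ in $\cM$} if $\M\sim_G\M'$ for every feature equivalent $\M'\in\cM$.

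A kernel class $\cK$ is \emph{Blackwell reducible} if there are a space $\mathcal I$ and a kernel $B$ from $\mathcal I$ to the feature space with two properties. Each $K\in\cK$ equals $BE_\phi$ for a measurable injection $\phi\colon\cC\to\mathcal I$. Also, $R\mapsto BR$ is injective on the set of all images of distributions on $\cC$ under measurable injections into $\mathcal I$.

\subsection{Elliptical Mixing}

\begin{defn}
A kernel $K$ from $\cC$ to $\R^p$ is \textbf{elliptical} if
\[
K(\cdot\mid c)=\operatorname{Law}\bigl(g(c)+\Sigma^{1/2}\varepsilon\bigr),\qquad\varepsilon\sim\eta_c,
\]
where the \textbf{decoder} $g\colon\cC\to\R^p$ is a measurable injection, the \textbf{shape} $\Sigma$ is positive definite, and $c\mapsto\eta_c$ is a Markov kernel whose values are invariant under $O(p)$.
\end{defn}

For instance, $\eta_c$ may be Gaussian for some concepts, Cauchy for others, and uniform on a sphere or equal to $\delta_0$ for the rest. The point $g(c)$ is the only center of symmetry of $K(\cdot\mid c)$, since a distribution with two centers would be invariant under a nonzero translation. Thus $K$ determines $g$, and $c\mapsto K(\cdot\mid c)$ is injective.

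\begin{defn}
Let $d\ge1$. A model with an elliptical kernel is
\begin{itemize}
\item \textbf{light} if its signal distribution $R=g_\sharp Q$ has an exponential moment;
\item \textbf{$d$-flat} if $R$ is carried by finitely many affine subspaces of dimension at most $d$;
\item \textbf{$d$-algebraic} if $R$ is carried by a semialgebraic set of dimension at most $d$.
\end{itemize}
\end{defn}

The number of subspaces, the degrees of the polynomials and the exponent $b$ may all depend on the model. None of them has to be bounded over a class.

\begin{example}[Sparse codes]\label{ex:sparse}
Let $\mathbb S^n_s$ be the set of vectors in $\R^n$ with at most $s$ nonzero entries, where $n\ge2s\ge2$. Let $\mu^n_s$ be the sum of the Lebesgue measures on all coordinate subspaces of dimension at most $s$. Suppose that any $2s$ columns of $\bG\in\R^{p\times n}$ are linearly independent, which is the \emph{spark condition}. Then $g(c)=\bG c$ is injective on $\mathbb S^n_s$, and every model with this decoder is $s$-flat. The relevant dimension is the sparsity $s$, however large $n$ is.
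\end{example}

\begin{example}[Neural decoders]
An injective ReLU network on $\R^d$ gives $d$-flat models. If the network also uses products, polynomial activations or normalization layers, the models are $d$-algebraic.
\end{example}

When the shape is unknown, noise along a direction can be confused with signal along that direction. We exclude this by asking the tangent spaces of the signal to vary.

\begin{defn}
For a $d$-algebraic model, let $R_*$ be the image under $g$ of the restriction of $Q$ to $\{c:\eta_c\ne\delta_0\}$. A \textbf{patch} is a $d$-dimensional $C^1$ submanifold $\Gamma\subseteq\R^p$ with $\mathcal H^d|_\Gamma\ll R_*$. The model is \textbf{spread} if, for every linear subspace $U$ of dimension at most $4d+4$, some tangent space $\Theta$ of some patch satisfies $\Theta\cap U=\{0\}$.
\end{defn}

It is enough, for example, that $4d+5$ such tangent spaces form a direct sum. For sparse codes a rank condition suffices; see Claim~\ref{claim:sae}.

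\subsection{Feature Equivalence without a Link}\label{sec:failure}

The following examples mark the limits of any intersection theorem for these models. They are constructed in Appendix~\ref{app:examples}.

\begin{prop}\label{prop:failure}
Let $d\ge1$. In each setting below, there are two feature equivalent $d$-flat models with the same decoder that no measurable map links.
\begin{enumerate}
\item[(i)] $p=2d$, and both models are light with shape $I$. One may take $\cC=\mathbb S^n_d$ for any $n\ge2d$, a decoder as in Example~\ref{ex:sparse}, and concept distributions equivalent to $\mu^n_d$.
\item[(ii)] $p\ge d$ and $\alpha\in(0,1)$ are arbitrary, and both models have shape $I$ and satisfy $\int e^{|x|^\alpha}dR<\infty$. Here $\cC=\R^d$, and both concept distributions are equivalent to Lebesgue measure.
\item[(iii)] $p>d$ is arbitrary, both models are light, and their shapes differ.
\end{enumerate}
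\end{prop}

In a Blackwell reducible class on $\R^d$, feature equivalent models are linked whatever their tails (case (A) of Theorem~\ref{thm:link}). Part (ii) therefore shows that the elliptical kernels on $\R^d$ are not Blackwell reducible in any dimension $p$, even with one fixed linear decoder and one fixed shape.

\section{MAIN RESULTS}

Let $\cM=\cQ\times\cK$ and $\M=(Q,K)\in\cM$. We assume throughout that $\cC$ is uncountable or that all members of $\cQ$ have the same null sets. This serves only to turn maps defined almost everywhere into bijections. We consider four alternative hypotheses.
\begin{enumerate}
\item[(A)] $\cK$ is Blackwell reducible.
\item[(B)] All models in $\cM$ are light and $d$-flat, they have a common shape, and $p\ge2d+1$.
\item[(C)] All models in $\cM$ are light and $d$-algebraic, they have a common shape, and $p\ge2d+2$.
\item[(D)] All models in $\cM$ are light and $d$-algebraic, their shapes are arbitrary, $p\ge6d+6$, and $\M$ is spread.
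\end{enumerate}
In (B)--(D) the kernels are elliptical, with no further restriction on the laws $\eta_c$. In (D) the competitors of $\M$ need not be spread.

\subsection{Beyond Blackwell Reducibility}

By rotation invariance, $\hat\eta_c(\xi)=\psi(g(c),|\xi|^2)$ for a measurable function $\psi$ with values in $[-1,1]$. This function is continuous in its second argument, and $\psi(x,0)=1$. Two elliptical models are feature equivalent exactly when
\begin{equation}\label{eq:basic}
\int\pw_\xi(x)\,\psi(x,\xi^\top\Sigma\xi)\,R(dx)=\int\pw_\xi(x)\,\psi'(x,\xi^\top\Sigma'\xi)\,R'(dx)\qquad\text{for all }\xi\in\R^p .
\end{equation}
We cannot divide by $\psi$, because it depends on $x$. But if $\Sigma=\Sigma'=I$, then \eqref{eq:basic} says that the Fourier transform of the signed measure $\psi(\cdot,r)R-\psi'(\cdot,r)R'$ vanishes on the sphere $|\xi|^2=r$. We show that one sphere determines the measure.

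\begin{thm}\label{thm:fourier}
Let $\nu$ be a complex measure on $\R^p$ with an exponential moment. Suppose that $\hat\nu$ vanishes on $\{|\xi|=\lambda\}$ for some $\lambda>0$. Let $d\ge1$. Then $\nu=0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\nu$ is carried by finitely many affine subspaces of dimension at most $d$, and $p\ge2d+1$;
\item[(ii)] $\nu$ is carried by a semialgebraic set of dimension at most $d$, and $p\ge2d+2$.
\end{enumerate}
\end{thm}

Statements of this form are studied as Heisenberg uniqueness pairs (Hedenmalm and Montes-Rodr\'iguez, 2011). Gr\"ochenig and Jaming (2016) treat the reverse geometry, in which the measure lives on a quadric and its transform vanishes on hyperplanes. In scattering theory, $\nu$ is a non-radiating source (Devaney and Wolf, 1973), and the classical approach uses Rellich's lemma outside a ball that contains the support. Our supports are unbounded, so there is no such ball. The proof in Appendix~\ref{app:main} instead builds test functions from the rigid motions of $\R^p$.

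\begin{thm}\label{thm:link}
Assume one of (A)--(D), and let $\M'\in\cM$ be feature equivalent to $\M$. Then a measurable bijection $\tau$ of $\cC$ links $\M$ to $\M'$, and $H^{\M'}=E_\tau H^\M$ holds $P^\M$-a.e. In cases (B)--(D), $g=g'\circ\tau$ holds $Q$-a.e. In case (D), $\Sigma'$ is a multiple of $\Sigma$.
\end{thm}

So the feature distribution determines the signal distribution, and also the noise law at almost every value of the signal. The proof is in Appendix~\ref{app:link}. For (D), we find a subspace of frequencies on which the two shapes are proportional, and use Theorem~\ref{thm:fourier} there to condition on a projection of the signal. The conditional models are finite mixtures, and a commutator identity shows that their shapes cannot differ.

\subsection{Intersection Theorem}

\paragraph{Valid transition sets}
With $\tau$ ranging over the measurable injections from $\cC$ to itself, put
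\[
\cT_Q(\cQ)=\{\tau:\tau_\sharp Q\in\cQ\},\qquad
\cT_K(\cK)=\{\tau:K\sim_QK'E_\tau\text{ for some }K'\in\cK\}.
\]
When $\cQ$ is a measure class, these are the sets of Squires and Ravikumar (2026).

\begin{thm}[Intersection theorem]\label{thm:intersection}
Assume one of (A)--(D), and let $G$ be a group of measurable bijections of $\cC$. Then $\M$ is identifiable up to $\sim_G$ in $\cM$ if and only if every $\tau\in\cT_Q(\cQ)\cap\cT_K(\cK)$ agrees $Q$-a.e.\ with an element of $G$.
\end{thm}

\begin{proof}
Assume the condition on the intersection, and let $\M'\in\cM$ be feature equivalent to $\M$. The map $\tau$ of Theorem~\ref{thm:link} lies in both transition sets, so it agrees $Q$-a.e.\ with some $\gamma\in G$. Then $\gamma$ links $\M$ to $\M'$.

Conversely, assume identifiability and take $\tau$ in the intersection. It links $\M$ to a model $\M'=(\tau_\sharp Q,K')\in\cM$, which is therefore feature equivalent to $\M$. Some $\gamma\in G$ also links $\M$ to $\M'$, so $K'(\cdot\mid\tau(c))=K'(\cdot\mid\gamma(c))$ for $Q$-a.e.\ $c$. The map $c\mapsto K'(\cdot\mid c)$ is injective: we saw this for elliptical kernels, and under (A) the base kernel separates point masses. Hence $\tau=\gamma$ $Q$-a.e.
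\end{proof}

Theorem 2 of Squires and Ravikumar (2026) follows from the ``if'' direction of case (A). We include that case for comparison and claim little for it, since Yi et al.\ (2026) already dispense with continuity and Xi and Bloem-Reddy (2023) give an exact characterization for fixed noise. The new content is in (B)--(D).

\paragraph{Transfer from noiseless models}
In these three cases, existing noiseless results can be reused without change.

\begin{corollary}\label{cor:transfer}
Assume one of (B)--(D), and let $\cK_0$ consist of the kernels $E_{g'}$, where $g'$ is the decoder of a member of $\cK$. If $(Q,E_g)$ is identifiable up to $\sim_G$ in $\cQ\times\cK_0$, then $\M$ is identifiable up to $\sim_G$ in $\cM$.
\end{corollary}

\begin{proof}
Let $\tau\in\cT_Q(\cQ)\cap\cT_K(\cK)$, with $K\sim_QK'E_\tau$. Comparing centers gives $g=g'\circ\tau$ $Q$-a.e. Thus $(Q,E_g)$ and $(\tau_\sharp Q,E_{g'})$ are feature equivalent, and $g=g'\circ\gamma$ $Q$-a.e.\ for some $\gamma\in G$. As $g'$ is injective, $\tau=\gamma$ $Q$-a.e. Now apply Theorem~\ref{thm:intersection}.
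\end{proof}

\section{APPLICATIONS}\label{sec:applications}

The proofs for this section are in Appendix~\ref{app:applications}.

\subsection{SAEs and Dictionary Learning}

Let $\cC=\mathbb S^n_s$, with $n\ge2s$ and $p\ge2s$. Let $\cQ$ consist of all $Q\sim\mu^n_s$ with an exponential moment. Let $\cK_\Sigma$ consist of all elliptical kernels with shape $\Sigma$ whose decoder is $c\mapsto\bG c$ for a matrix satisfying the spark condition. Write $\sim_{\rm scale}$ for equivalence under permutations and nonzero rescalings of the coordinates.

\begin{claim}\label{claim:sae}
\begin{enumerate}
\item[(i)] For fixed $\Sigma$, every model in $\cQ\times\cK_\Sigma$ is identifiable up to $\sim_{\rm scale}$ if and only if $p\ge2s+1$.
\item[(ii)] Let $p\ge6s+6$. Every model with $\operatorname{rank}\bG\ge5s+4$ and $\eta_c\ne\delta_0$ for $Q$-a.e.\ $c$ is identifiable up to $\sim_{\rm scale}$ in $\cQ\times\bigcup_\Sigma\cK_\Sigma$.
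\end{enumerate}
\end{claim}

Noiseless uniqueness goes back to Aharon et al.\ (2006), and its population version is due to Squires and Ravikumar (2026). In Claim~\ref{claim:sae} the noise may be arbitrarily large, and it may depend on both the active set and the values of the code.

\subsection{Independent Component Analysis and ReLU Decoders}

\begin{claim}\label{claim:ica}
Let $\cC=\R^d$ and $p\ge2d+1$. Consider elliptical kernels with a fixed shape and arbitrary laws $\eta_c$.
\begin{enumerate}
\item[(i)] Suppose that the decoders are linear, and that each $Q\in\cQ$ has an exponential moment and independent coordinates of unit variance, at most one of them Gaussian. Then the class is identifiable up to signed permutations.
\item[(ii)] Suppose that the decoders are continuous and piecewise affine with finitely many pieces, and that each $Q\in\cQ$ is a finite mixture of nondegenerate Gaussians. Then the class is identifiable up to invertible affine maps.
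\end{enumerate}
\end{claim}

The noiseless versions are due to Comon (1994) and Kivva et al.\ (2022), respectively.

\section{METHODOLOGICAL IMPLICATIONS}

\paragraph{Architecture design}
A decoder may carry an unrestricted head that predicts the scale and tails of the residual from the concept. Under (B) or (C), this head adds no ambiguity at the population level. Under (D), one global shape matrix can be learned as well. For a sparse autoencoder, the extra checks on the architecture are a dimension count and a rank computation.

\paragraph{Concept extraction as inference}
The posterior over concepts depends on the noise law, so identifying the decoder alone would not identify the extractor. Theorem~\ref{thm:link} identifies both. Two training runs that match the feature distribution exactly return the same extractor up to $\tau$.

\section{DISCUSSION}

A shared base kernel is one way to pass from feature equivalence to a transition of the concept space. We have shown that symmetric noise around a signal of low dimension is another. Several questions remain.

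\textbf{Dimension thresholds.} The bound in (B) is exact. For semialgebraic decoders our results leave the dimension $p=2d+1$ open. We have not optimized the constants in (D). Decoders with transcendental activations are not covered.

\textbf{Concept-dependent shapes.} The shape cannot vary freely with the concept, because the exchange of variance in Proposition~\ref{prop:failure}(iii) could then be made on one active set of a sparse code. It would be useful to know which restricted forms of variation are safe.

\textbf{Stability.} Our proofs use analytic continuation and give no rates. Finite samples and misspecified models need a separate analysis.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aharon, M., Elad, M., and Bruckstein, A. (2006). On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. \emph{Linear Algebra Appl.} 416.
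\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Borel, \'E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Math.} 20.
\item Calder\'on, A. P. (1980). On an inverse boundary value problem. \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}.
\item Capitao-Miniconi, J., Gassiat, \'E., and Leh\'ericy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
\item Chakraborty, S. and Nguyen, X. (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.
\item Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36.
\item Devaney, A. J. and Wolf, E. (1973). Radiating and nonradiating classical current distributions and the fields they generate. \emph{Phys. Rev. D} 8.
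\item Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.
\item Gr\"ochenig, K. and Jaming, P. (2016). The Cram\'er--Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738.
\item H\"alv\"a, H., Le Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, \'E., and Hyv\"arinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.
\item Hedenmalm, H. and Montes-Rodr\'iguez, A. (2011). Heisenberg uniqueness pairs and the Klein--Gordon equation. \emph{Ann. of Math.} 173.
\item Holzmann, H., Munk, A., and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. \emph{Scand. J. Statist.} 33.
\item Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9.
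\item Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
\item Kleiman, S. (1974). The transversality of a general translate. \emph{Compositio Math.} 28.
\item Li, Y., Zheng, Y., Chen, Z., Zhang, K., and Huang, H. (2026). Towards identifiable representations under misspecified structure. arXiv:2609.33273.
\item Squires, C. and Ravikumar, P. (2026). A unifying framework for unsupervised concept extraction. arXiv:2604.24936.
\item Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: characterization and strong identifiability. \emph{AISTATS}. arXiv:2206.00801.
\item Yi, S., Lu, Y., Squires, C., and Ravikumar, P. (2026). Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509.
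\end{list}}

\appendix

\section{ADDITIONAL EXAMPLES}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Parts (i) and (ii) share one construction. Fix a decoder $g$ and a base measure $\mu$, which is $\mu^n_d$ in (i) and Lebesgue measure in (ii). Suppose that $f\colon\cC\times\R^p\to\R$ is integrable, that each $f(c,\cdot)$ is radial and integrable, that $\int f(c,y)\,dy$ is not $\mu$-a.e.\ zero, and that
\begin{equation}\label{eq:null}
\iint e^{i\xi\cdot(g(c)+y)}f(c,y)\,dy\,\mu(dc)=0\qquad\text{for all }\xi\in\R^p .
\end{equation}
The two functions $e^{-|c|^2-|y|^2}+|f|\pm f$ are positive, and they have the same integral by \eqref{eq:null} at $\xi=0$. After normalization they are joint densities of $(C,\varepsilon)$. They define two elliptical models with decoder $g$ and shape $I$, which are feature equivalent by \eqref{eq:null}. Their concept distributions are distinct and equivalent to $\mu$. A linking map would satisfy $g=g\circ\tau$ a.e., by comparison of centers. It would then be the identity a.e., and the concept distributions would agree. So there is no linking map.

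\textbf{(i)} Let $\chi$ be a real, radial, smooth function on $\R^p$, supported in the open unit ball, with $\chi(0)=1$. Define $f_1$ on $\R^d\times\R^{2d}$ by
\[
\hat f_1(\omega,\xi)=\chi(\xi)\exp\bigl(-(\omega\cdot\omega-|\xi|^2/2)^2\bigr).
\]
Then $f_1$ is real and radial in its second argument, and $\int f_1(\cdot,y)\,dy$ has Fourier transform $e^{-|\omega|^4}\ne0$. The function $\hat f_1$ is entire in $\omega$, and $\hat f_1(\omega+ib,\xi)$ is a Schwartz function, locally uniformly in $b\in\R^d$. Shifting the contour shows that $e^{-b\cdot x}f_1(x,y)$ is Schwartz for every $b$. For $\xi=(\xi_1,\xi_2)\in\R^d\times\R^d$,
\[
|\xi_1|^2-|\xi|^2/2=-\bigl(|\xi_2|^2-|\xi|^2/2\bigr),\qquad\text{so}\qquad\hat f_1(\xi_1,\xi)=\hat f_1(\xi_2,\xi).
\]
Let the first $2d$ columns of $\bG$ be the standard basis, and choose the others generically, so that the spark condition holds. Let $J_1=\{1,\dots,d\}$ and $J_2=\{d+1,\dots,2d\}$. Put $f(c,y)=f_1(c_{J_1},y)$ if $c$ has support $J_1$, put $f(c,y)=-f_1(c_{J_2},y)$ if $c$ has support $J_2$, and put $f=0$ otherwise. The last display gives \eqref{eq:null}. Both models are light.

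\textbf{(ii)} Let $g(c)=(c,0)$ and fix $\alpha'\in(\alpha,1)$. There is a nonzero real function $f_2$ on $\R$ with $f_2(x)=O(e^{-|x|^{\alpha'}})$ whose Fourier transform is supported in $[-1,1]$ (Ingham, 1934). The transform of $f_2(x)\cos 3x$ then vanishes on $[-1,1]$. With $\chi$ as above, and $\check\chi$ its inverse transform, put
\[
f(c,y)=f_2(c_1)\cos(3c_1)\,e^{-(c_2^2+\dots+c_d^2)}\,\check\chi(y).
\]
The integral in \eqref{eq:null} has one factor that vanishes for $|\xi|\le1$ and another that vanishes for $|\xi|\ge1$. The required moment is finite because $\alpha<\alpha'$.

\textbf{(iii)} Let $g(c)=(c,0)$ and $\eta_c=\mathcal N(0,I_p)$. Compare $Q=\mathcal N(0,I_d)$ and $\Sigma=\operatorname{diag}(2I_d,I_{p-d})$ with $Q'=\mathcal N(0,2I_d)$ and $\Sigma'=I_p$. Both feature distributions are $\mathcal N(0,\operatorname{diag}(3I_d,I_{p-d}))$, but no value of $K$ is a value of $K'$.
\end{proof}

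\section{DEFERRED PROOFS (MAIN RESULTS)}\label{app:main}

\subsection{Test Functions from Rigid Motions}

Let $\mathfrak g$ be the complex Lie algebra of the vector fields $(Ax+b)\cdot\nabla$ with $A^\top=-A$. Let $\cU$ be the unital algebra of differential operators that it generates, and let $\cU_k$ be the span of the products of at most $k$ elements of $\mathfrak g$. Reordering a product of $k$ such elements changes it by an element of $\cU_{k-1}$. Hence $\gr\cU=\bigoplus_k\cU_k/\cU_{k-1}$ is a finitely generated commutative algebra, and is Noetherian.

\begin{lemma}\label{lem:symmetry}
Let $\nu$ have an exponential moment, and let $\hat\nu$ vanish on $\{|\xi|=\lambda\}$. Then $\int T\pw_\xi\,d\nu=0$ for all $T\in\cU$ and $|\xi|=\lambda$.
\end{lemma}

\begin{proof}
For a rigid motion $\gamma(x)=Ox+b$ we have $\pw_\xi\circ\gamma=e^{i\xi\cdot b}\pw_{O^\top\xi}$, so $\int\pw_\xi\circ\gamma\,d\nu=0$. Take $\gamma=\gamma^k_{t_k}\circ\dots\circ\gamma^1_{t_1}$, where $\gamma^j_t$ is the flow of a real field $L_j\in\mathfrak g$, and differentiate once in each $t_j$ at zero. The derivatives grow polynomially in $x$, locally uniformly in the $t_j$, so we may differentiate under the integral. This proves the claim for $T=L_1\cdots L_k$. Such products span $\cU$.
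\end{proof}

The next lemma finds a common right multiple with a known leading term. Its proof is the standard Artin--Rees argument for filtered modules.

\begin{lemma}\label{lem:multiple}
For $L_1,\dots,L_n\in\mathfrak g$ with $n\ge1$, there are $\ell\ge1$ and $T\in\bigcap_jL_j\cU$ such that $T-(L_1\cdots L_n)^\ell\in\cU_{\ell n-1}$.
\end{lemma}

\begin{proof}
Consider the right $\cU$-module $\mathcal V=\bigoplus_j\cU/L_j\cU$. Let $\mathcal V_k$ be the image of $\bigoplus_j\cU_k$, with $\mathcal V_{-1}=0$. Put $\mathbf 1=(1,\dots,1)\in\mathcal V_0$ and $L=L_1\cdots L_n$. For $U\in\cU_k$, moving $L_j$ to the left shows that $UL\in L_j\cU+\cU_{k+n-1}$. Thus $\mathcal V_kL\subseteq\mathcal V_{k+n-1}$, and $\mathbf 1L^\ell\in\mathcal V_{\ell(n-1)}$ for every $\ell$.

Put $\mathcal W_k=\mathbf 1\cU\cap\mathcal V_k$. The graded module $\bigoplus_k\mathcal W_k/\mathcal W_{k-1}$ embeds in the finitely generated $\gr\cU$-module $\gr\mathcal V$. It is therefore generated by the classes of finitely many elements $\mathbf 1U_i$. Choose $a\ge0$ with all $U_i\in\cU_a$. Modulo $\mathcal W_{k-1}$, each element of $\mathcal W_k$ equals $\sum_i\mathbf 1U_iV_i$ with $V_i\in\cU_k$. By induction on $k$, $\mathcal W_k\subseteq\mathbf 1\cU_{k+a}$.

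For $\ell=a+1$, we obtain $\mathbf 1L^\ell=\mathbf 1U$ with $U\in\cU_{\ell(n-1)+a}=\cU_{\ell n-1}$. Then $T=L^\ell-U$ satisfies $\mathbf 1T=0$, which means that $T\in L_j\cU$ for every $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fourier}(i)}

Suppose that $\nu\ne0$. Replace $d$ by the smallest integer $d\ge0$ such that $\nu$ is carried by finitely many affine subspaces of dimension at most $d$. We still have $p>2d$ and $p-d\ge2$. Fix such a cover, let $A$ be a member of dimension $d$, and let $A_1,\dots,A_n$ be the other members. None of them contains $A$. We show that $\nu|_A$ is carried by finitely many proper, possibly empty, affine subspaces of $A$. Doing this for every such $A$ contradicts the choice of $d$, or gives $\nu=0$ if $d=0$.

Translation preserves the hypotheses, so assume that $0\in A$. Let $N=A^\perp$, let $N_j$ be the normal space of $A_j$, and pick $b_j\in A_j$.

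\textbf{A rotation that fixes $A_j$ and moves $A$.}
Since $\dim N+\dim N_j\ge2(p-d)>p$, there is a unit vector $u_j\in N\cap N_j$. For a unit vector $u'_j\in N_j\cap u_j^\perp$, define
\[
v_j(x)=\bigl(u'_j\cdot(x-b_j)\bigr)u_j-\bigl(u_j\cdot(x-b_j)\bigr)u'_j .
\]
Then $L_j=v_j\cdot\nabla\in\mathfrak g$, and $v_j=0$ on $A_j$. We claim that $u_j'$ can be chosen so that the $N$-component of $v_j$ does not vanish identically on $A$.

If $u'_j\cdot(x-b_j)\ne0$ for some choice of $u'_j$ and some $x\in A$, then $u_j\cdot v_j(x)\ne0$, and we are done. Otherwise every $u'_j\in N_j\cap u_j^\perp$ lies in $N$ and is orthogonal to $b_j$. Since $A\not\subseteq A_j$, we must then have $u_j\cdot b_j\ne0$. Any choice of $u'_j$ gives $v_j=(u_j\cdot b_j)u'_j\in N\setminus\{0\}$ on $A$. This proves the claim.

The zero set $Z_j\subseteq A$ of the $N$-component of $v_j$ is thus a proper affine subspace. Fix $x_0\in A\setminus\bigcup_jZ_j$. Choose orthonormal $u,u'\in N$ with $u\cdot v_j(x_0)\ne0$ for all $j$, and put $\zeta=u-iu'$.

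\textbf{Removing the other subspaces.}
Take $T$ and $\ell$ from Lemma~\ref{lem:multiple}, with $T=1$ and $\ell=1$ if $n=0$. Put
\[
k=\ell n,\qquad q(x)=\prod_j\bigl(\zeta\cdot v_j(x)\bigr)^\ell .
\]
Then $q(x_0)\ne0$. Because $T\in L_j\cU$, the function $T\pw_\xi$ vanishes on each $A_j$. Write $T\pw_\xi(x)=\sigma(x,\xi)\pw_\xi(x)$. Here $\sigma$ is a polynomial of degree at most $k$ in $\xi$, whose part of degree $k$ is $\prod_j(i\xi\cdot v_j(x))^\ell$. By Lemma~\ref{lem:symmetry},
\[
\int_A\sigma(x,\xi)\,\pw_\xi(x)\,\nu(dx)=0\qquad\text{whenever }|\xi|=\lambda .
\]

\textbf{Reading off the leading term.}
For $\omega\in A$ with $|\omega|<\lambda$, let $\rho=(\lambda^2-|\omega|^2)^{1/2}$, and take
\[
\xi=\omega+\rho(u\cos\theta+u'\sin\theta)=\omega+\tfrac\rho2\bigl(e^{i\theta}\zeta+e^{-i\theta}\bar\zeta\bigr).
\]
On $A$ we have $\pw_\xi=\pw_\omega$. The integral is therefore a trigonometric polynomial in $\theta$, and its coefficient of $e^{ik\theta}$ is $(i\rho/2)^k\int_Aq\,\pw_\omega\,d\nu$. This coefficient is zero. So the Fourier transform of $q\,\nu|_A$, as a measure on $A$, vanishes on a ball of $A$. This measure has an exponential moment, and hence is zero. Thus $\nu|_A$ vanishes near $x_0$. It follows that $\nu|_A$ is carried by $\bigcup_jZ_j$. \qed

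\subsection{Proof of Theorem~\ref{thm:fourier}(ii)}

We combine complex null directions, in the spirit of Calder\'on (1980), with Noether normalization. Two classical results are needed.
\begin{itemize}
\item (Kleiman, 1974.) Let a connected complex algebraic group act transitively on a variety $O$. Let $f\colon Y\to O$ be a morphism, and let $Z\subseteq O$ have codimension $k$. For a general group element $\gamma$, the set $f^{-1}(\gamma Z)$ has dimension at most $\dim Y-k$, and it is empty if this number is negative.
\item (Borel, 1897.) If $f_1,\dots,f_n$ are entire functions with pairwise nonconstant differences, then $e^{f_1},\dots,e^{f_n}$ are linearly independent over $\C$.
\end{itemize}

Suppose that $\nu\ne0$, and let $X\subseteq\C^p$ be the Zariski closure of $\supp\nu$. Replace $d$ by $\dim X$, so that still $p\ge2d+2$. In this proof, orthogonality in $\C^p$ refers to the bilinear form $x\cdot x'$.

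\textbf{Choice of a null subspace.}
We claim that there is a subspace $W\subseteq W^\perp\subseteq\C^p$, with basis $\omega_1,\dots,\omega_d$, such that $w(x)=(\omega_1\cdot x,\dots,\omega_d\cdot x)$ has these properties:
\begin{enumerate}
\item[(a)] the coordinate ring $\C[X]$ is a finitely generated $\C[w]$-module;
\item[(b)] the pairs of distinct points $x,x'\in X$ with $x-x'\in W$ form a set of dimension less than $d$.
\end{enumerate}
If $d=0$, take $W=\{0\}$; the set in (b) is then empty. Otherwise, let $W$ be a general translate under $SO(p,\C)$ of a $d$-dimensional subspace $W_0\subseteq W_0^\perp$. This group has two orbits in $\mathbb P^{p-1}$, the quadric $\{x\cdot x=0\}$ and its complement.

The form is not identically zero on $W_0^\perp$, so $\mathbb P(W_0^\perp)$ meets each orbit in codimension $d$. The points of $X$ at infinity form a set of dimension at most $d-1$. By Kleiman's theorem they avoid $\mathbb P(W^\perp)$, which is the center of the projection $w$. Hence $w$ is finite on $X$, which is (a). Next, $\mathbb P(W_0)$ has codimension $p-d-1\ge d+1$ in the quadric. The pairs of distinct points of $X$ with $(x-x')\cdot(x-x')=0$ form a set of dimension at most $2d$. Kleiman's theorem for the map $(x,x')\mapsto[x-x']$ gives (b).

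\textbf{Choice of a fiber.}
By (a), $w\colon X\to\C^d$ is finite and surjective. In characteristic zero its general fiber is reduced. Using (b), we can therefore fix $y\in\C^d$ with a nonempty fiber $\{x_1,\dots,x_n\}$ such that $x_i-x_j\notin W$ for $i\ne j$, and such that evaluation on the fiber is an isomorphism
\[
\C[X]/\mathfrak m_y\C[X]\cong\C^n .
\]
Here $\mathfrak m_y\subseteq\C[w]$ is the maximal ideal of $y$.

Let $V=\R^p\cap W^\perp$, whose complexification is $V_\C=(W+\overline W)^\perp$. Since $\omega\cdot\bar\omega>0$ for $\omega\ne0$, we have $W\cap\overline W=\{0\}$ and $W\cap V_\C=\{0\}$. Thus $\dim V=p-2d\ge2$ and $W^\perp=W\oplus V_\C$. Each difference $x_i-x_j$ lies in $W^\perp\setminus W$, so it is not orthogonal to all of $V$. Choose orthonormal $u,u'\in V$ for which the numbers $u\cdot x_j$ are distinct. Put
\[
\xi(\theta)=\lambda(u\cos\theta+u'\sin\theta),\qquad
h_k=\pw_{-\xi(0)}\,\partial_\theta^k\pw_{\xi(\theta)}\big|_{\theta=0}\quad(k\ge0).
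\]
Each $h_k$ is a polynomial in $x$. By Borel's theorem, the functions $\theta\mapsto e^{i\xi(\theta)\cdot x_j}$ are linearly independent. Hence the vectors $(h_k(x_j))_{j\le n}$, for $k\ge0$, span $\C^n$.

\textbf{Vanishing of moments.}
For $\omega\in W$ and $\xi\in V$ with $|\xi|=\lambda$, consider $L=(\omega\cdot x)\,\xi\cdot\nabla-(\xi\cdot x)\,\omega\cdot\nabla\in\mathfrak g$. For every polynomial $f$,
\[
L\bigl(f(w)\pw_\xi\bigr)=i\lambda^2(\omega\cdot x)f(w)\pw_\xi .
\]
So $f(w)\pw_\xi\in\cU\pw_\xi$ for all $f$, and Lemma~\ref{lem:symmetry} gives $\int f(w)\pw_{\xi(\theta)}\,d\nu=0$. Differentiating in $\theta$, we see that the measure $\pw_{\xi(0)}\nu$ annihilates the submodule $\mathcal N=\sum_k\C[w]h_k$ of $\C[X]$.

The spanning property says that $\mathcal N+\mathfrak m_y\C[X]=\C[X]$. By (a) and Nakayama's lemma, some polynomial $q$ with $q(y)\ne0$ satisfies $q(w)\C[X]\subseteq\mathcal N$. The measure $q(w)\pw_{\xi(0)}\nu$ then annihilates all polynomials, so it is zero. Hence $q(w)$ vanishes on $\supp\nu$, and therefore on $X$. This contradicts $q(w(x_1))=q(y)\ne0$. \qed

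\subsection{Identification of the Shape}

\begin{prop}\label{prop:shape}
Let $\M$ and $\M'$ be light, $d$-algebraic and feature equivalent. If $p\ge6d+6$ and $\M$ is spread, then $\Sigma'$ is a multiple of $\Sigma$.
\end{prop}

\begin{proof}
Suppose not. Put $m=2d+2$, so that $p\ge3m$. Let $\beta_1\ge\dots\ge\beta_p>0$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. We regard symmetric matrices also as quadratic and bilinear forms.

\textbf{A subspace on which the shapes are proportional.}
We find $\beta>0$, a subspace $F\subseteq\R^p$ with $\dim F\ge m$, a vector $h$, and a tangent space $\Theta$ of a patch, such that $D=\Sigma'-\beta\Sigma$ satisfies
\begin{equation}\label{eq:rankone}
D(\xi+th)=t^2D(h)\quad(\xi\in F,\ t\in\R),\qquad D(h)\ne0,\qquad\Theta\cap F^\perp=\{0\}.
\end{equation}
Here $F^\perp$ is the Euclidean orthogonal complement.

If $\beta_{m+1}=\beta_{p-m}$, let $\beta$ be this value and let $F=\ker D$. Then $\dim F\ge p-2m\ge m$ and $\dim F^\perp\le2m=4d+4$. The space $\Theta$ exists because $\M$ is spread, and $h$ exists because $D\ne0$.

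Otherwise, choose $\beta\in(\beta_{p-m},\beta_{m+1})$ different from every $\beta_i$. Then $D$ is nondegenerate, with at least $m+1$ positive and $m+1$ negative eigenvalues. So there are mutually $D$-orthogonal planes $H_0,\dots,H_m$ of signature $(1,1)$. Let $\Theta$ be any tangent space of a patch, and let $z_1,\dots,z_d$ be a $D$-orthogonal basis of $D^{-1}\Theta$. For $1\le i\le d$, the plane $H_i$ contains a nonzero vector on which $D$ takes the value $D(z_i)$. Sending $z_i$ to that vector defines an injective isometry of $D^{-1}\Theta$ into $(\R^p,D)$. By Witt's theorem it extends to an isometry of $\R^p$. Pulling the planes back, we may assume that $z_i\in H_i$.

For $1\le i\le m$, choose a nonzero null vector $u_i\in H_i$, with $D(u_i,z_i)\ne0$ when $i\le d$. This is possible because the null vectors span $H_i$. Let $F$ be the span of the $u_i$, and let $h\in H_0$ be non-null. Since $u_i\cdot Dz_j=D(u_i,z_j)$, all of \eqref{eq:rankone} holds.

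In both cases, we may add an element of $F$ to $h$ and rescale, so that $h$ is $\Sigma$-orthogonal to $F$ and $\Sigma(h)=1$.

\textbf{Conditioning on a projection.}
Let $f_1,\dots,f_k$ be a $\Sigma$-orthonormal basis of $F$, and put $\pi(x)=(f_i\cdot x)_{i\le k}$. For $\xi=\sum_i\omega_if_i+th$,
\[
\Sigma(\xi)=|\omega|^2+t^2,\qquad\Sigma'(\xi)=\beta(|\omega|^2+\kappa t^2),\qquad\kappa=\Sigma'(h)/\beta\in(0,\infty)\setminus\{1\}.
\]
Let $S$ be a semialgebraic set of dimension at most $d$ that carries both $R$ and $R'$. Fix $r>0$ and $t\in\R$. By \eqref{eq:basic}, the Fourier transform of
\[
\pi_\sharp\Bigl(\pw_{th}\,\psi(\cdot,r+t^2)\,R-\pw_{th}\,\psi'\bigl(\cdot,\beta(r+\kappa t^2)\bigr)\,R'\Bigr)
\]
vanishes on the sphere $|\omega|^2=r$ in $\R^k$. This measure has an exponential moment and is carried by $\pi(S)$. As $k\ge2d+2$, it is zero by Theorem~\ref{thm:fourier}(ii).

Taking $t=0$ and $r\downarrow0$ gives $\pi_\sharp R=\pi_\sharp R'$. Let $R_y$ and $R'_y$ be the conditional distributions given $\pi(x)=y$. For a.e.\ $y$ they are carried by $S\cap\pi^{-1}(y)$, and
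\begin{equation}\label{eq:fiber}
\Phi(r,t):=\int e^{ith\cdot x}\psi(x,r+t^2)\,R_y(dx)=\int e^{ith\cdot x}\psi'\bigl(x,\beta(r+\kappa t^2)\bigr)\,R'_y(dx).
\end{equation}
This holds first for rational $(r,t)$, and then on all of $(0,\infty)\times\R$ by continuity.

The set $Y$ of points $y$ with infinite fiber $S\cap\pi^{-1}(y)$ is $\mathcal H^d$-null. Since $\pi$ is injective on $\Theta$, it is bi-Lipschitz on a nonempty open piece $\Gamma_0$ of the patch. So $\Gamma_0\setminus\pi^{-1}(Y)$ has positive $\mathcal H^d$-measure, and hence positive $R_*$-measure. We can thus fix $y$ such that \eqref{eq:fiber} holds, $R_y$ and $R'_y$ have finite support, and $R_y$ has an atom $x_*$ with $\psi(x_*,\cdot)\not\equiv1$.

\textbf{The commutator.}
On distributions on $(0,\infty)\times\R$, consider
\[
L=\partial_t-2t\,\partial_r,\qquad L'=\partial_t-2\kappa t\,\partial_r,\qquad[L,L']=2(1-\kappa)\,\partial_r .
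\]
Both commute with $\partial_r$. The operator $L$ kills continuous functions of $r+t^2$, and $L'$ kills those of $r+\kappa t^2$. So \eqref{eq:fiber} writes $\Phi$ as a finite sum of eigenfunctions of $L$, and also as a finite sum of eigenfunctions of $L'$. Hence $q(L)\Phi=q'(L')\Phi=0$ for monic polynomials $q$ and $q'$, of degrees $n$ and $n'$.

Let $\mathcal V$ be the $\C[\partial_r]$-module generated by all $L^iL'^j\Phi$. It is stable under $L$ and $L'$. Reordering the factors produces only terms with smaller $i+j$, multiplied by powers of $\partial_r$. By induction on $i+j$, the elements with $i<n$ and $j<n'$ generate $\mathcal V$. For $z\in\C\setminus\{0\}$, the space $\mathcal V/(\partial_r-z)\mathcal V$ is therefore finite-dimensional, and $[L,L']$ acts on it as the nonzero scalar $2(1-\kappa)z$. A commutator has trace zero, so this space is zero. The structure theorem for finitely generated $\C[\partial_r]$-modules now gives $\partial_r^N\mathcal V=0$ for some $N$.

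Thus, for each test function $\varphi$, the function $r\mapsto\int\Phi(r,t)\varphi(t)\,dt$ is a polynomial. It is bounded on $(0,\infty)$, so it is constant. By continuity $\Phi$ does not depend on $r$, and
\[
\int\psi(x,r)\,R_y(dx)=\Phi(r,0)=\lim_{r'\downarrow0}\Phi(r',0)=1\qquad\text{for all }r>0 .
\]
Since $\psi\le1$, this forces $\psi(x_*,\cdot)\equiv1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:link}}\label{app:link}

We use two facts from Kechris (1995, Section 15). A measurable injection between Polish spaces has a Borel image and a measurable inverse. Any two uncountable Borel subsets of Polish spaces are Borel isomorphic.

\begin{lemma}\label{lem:bijection}
Let $\phi,\phi'\colon\cC\to\mathcal I$ be measurable injections with $\phi_\sharp Q=\phi'_\sharp Q'$. Suppose that $\cC$ is uncountable or $Q\sim Q'$. Then there is a measurable bijection $\tau$ of $\cC$ with $\tau_\sharp Q=Q'$ and $\phi=\phi'\circ\tau$ $Q$-a.e.
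\end{lemma}

\begin{proof}
The Borel set $\phi(\cC)\cap\phi'(\cC)$ has full measure. So $\tau_0=(\phi')^{-1}\circ\phi$ is a Borel isomorphism from a $Q$-conull set $\cC_0$ to a $Q'$-conull set $\cC'_0$, and it carries $Q$ to $Q'$. If $\cC$ is countable, $\tau_0$ permutes the common set of atoms, and we use the identity off that set.

Let $\cC$ be uncountable. If $\cC_0$ is uncountable, it is Borel isomorphic to $[0,1]^2$, so it splits into uncountably many uncountable Borel sets. One of them is $Q$-null. Remove it from $\cC_0$, and remove its image from $\cC'_0$. The complements of $\cC_0$ and $\cC'_0$ are now uncountable, as they already were if $\cC_0$ is countable. Extend $\tau_0$ by a Borel isomorphism between these complements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
\textbf{Case (A).} Write $K=BE_\phi$ and $K'=BE_{\phi'}$. Feature equivalence and the separation property of $B$ give $\phi_\sharp Q=\phi'_\sharp Q'$. The map from Lemma~\ref{lem:bijection} links $\M$ to $\M'$.

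\textbf{Cases (B) and (C).} Apply $\Sigma^{-1/2}$ to the features, so that the common shape is $I$. For $r>0$, the measure $\nu_r=\psi(\cdot,r)R-\psi'(\cdot,r)R'$ satisfies $|\nu_r|\le R+R'$. By \eqref{eq:basic}, its Fourier transform vanishes on $\{|\xi|^2=r\}$. Theorem~\ref{thm:fourier} gives $\nu_r=0$, and letting $r\downarrow0$ gives $R=R'$.

For $R$-a.e.\ $x$, we then have $\psi(x,r)=\psi'(x,r)$ for all rational $r>0$, and so for all $r\ge0$. Take $\tau$ from Lemma~\ref{lem:bijection}, applied to $g$ and $g'$. For $Q$-a.e.\ $c$, we have $g(c)=g'(\tau(c))$ and $\eta_c=\eta'_{\tau(c)}$. Thus $\tau$ links $\M$ to $\M'$.

\textbf{Case (D).} By Proposition~\ref{prop:shape}, $\Sigma'$ is a multiple of $\Sigma$. Absorb the factor into $\eta'$ and use the argument for (C).

In all cases, the law of $(\tau(C),Z)$ under $\M$ is the joint law of concept and features under $\M'$. Uniqueness of conditional distributions gives $H^{\M'}=E_\tau H^\M$ $P^\M$-a.e.
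\end{proof}

\section{DEFERRED PROOFS (APPLICATIONS)}\label{app:applications}

\begin{proof}[Proof of Claim~\ref{claim:sae}]
We first check the noiseless statement. Let $R=\bG_\sharp Q$ with $Q\sim\mu^n_s$. The matrix $\bG$ is injective on each coordinate subspace of dimension at most $s$, so those of dimension at least two contribute no mass to any line. Hence a line $\ell$ through the origin has $R(\ell\setminus\{0\})>0$ exactly when it is spanned by a column of $\bG$. The columns are pairwise independent. So $\bG_\sharp Q=\bG'_\sharp Q'$ implies $\bG=\bG'\Lambda$ for a scaled permutation matrix $\Lambda$. Since $\bG'$ is injective on $\mathbb S^n_s$, also $Q'=\Lambda_\sharp Q$.

(i) If $p\ge2s+1$, hypothesis (B) holds with $d=s$, and Corollary~\ref{cor:transfer} applies. If $p=2s$, apply $\Sigma^{1/2}$ to the features of the two models in Proposition~\ref{prop:failure}(i).

(ii) For $|J|=s$, the span $V_J$ of the columns indexed by $J$ is a patch. Let $\dim U\le4s+4$. As $\operatorname{rank}\bG\ge5s+4$, some $s$ columns are linearly independent modulo $U$, and their span satisfies $V_J\cap U=\{0\}$. So the model is spread, hypothesis (D) holds, and Corollary~\ref{cor:transfer} applies.
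\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:ica}]
In both parts the decoders are Lipschitz, so hypothesis (B) holds. By Corollary~\ref{cor:transfer}, it suffices to treat noiseless models with $g_\sharp Q=g'_\sharp Q'$.

(i) Write $g(c)=\bG c$ and $g'(c)=\bG'c$. Equality of covariances gives $\bG\bG^\top=\bG'\bG'^\top$. So $\bG=\bG'O$ with $O$ orthogonal, and $Q'=O_\sharp Q$. Comon (1994, Theorem 11) shows that if a vector has independent nondegenerate coordinates, at most one of them Gaussian, then the only orthogonal maps that keep its coordinates independent are signed permutations.

(ii) Kivva et al.\ (2022, Section 3) show that if $Q,Q'$ are Gaussian mixtures and $g,g'$ are injective continuous piecewise affine maps with $g_\sharp Q=g'_\sharp Q'$, then $g=g'\circ\gamma$ and $Q'=\gamma_\sharp Q$ for an invertible affine map $\gamma$. This is the required statement.
\end{proof}

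\end{document}
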